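# Boundary Numbers and the Minimax Risk of Fuzzy Set and Order-Preserving Regression Estimators

Claude

*Autonomous unpublished manuscript*

*Números Frontera y el Riesgo Minimax de los Estimadores de Regresión con Conjunto Difuso y de los que Preservan el Orden*

## Abstract

A fuzzy set regression estimator is the plain mean of a randomly thinned sample. For a uniformly bounded class of regression functions satisfying a separability condition, this paper determines, up to one logarithmic factor, the minimax integrated risk of local averaging under the least favourable design. The answer is given by the *boundary number* of the class, and a fuzzy set estimator attains it without knowing the design. The logarithm is sometimes necessary, and it disappears when the boundary number grows like a positive power.

For Gaussian errors and convex classes containing the constants $\pm1$, the analysis extends to all estimators, linear or not, that are nondecreasing in the responses. If the class is also symmetric and of type 2, then under every design these estimators improve on local averages by at most a constant factor. Without this assumption, a risk $R$ for such an estimator implies a risk $C\sqrt{R\log n}$ for a local average, and the exponent $1/2$ is optimal. Exact worst-design rates of order-preserving estimation follow for linear models and for additive Hölder models.

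**Key words and phrases:** Fuzzy set regression estimator, boundary effects, order-preserving estimator, minimax risk.

## Resumen

Para una clase uniformemente acotada y separable de funciones de regresión se determina, salvo un factor logarítmico, el riesgo minimax de los promedios locales bajo el diseño menos favorable, y se prueba que un estimador con conjunto difuso lo alcanza. Con errores gaussianos, si la clase es además convexa, simétrica, de tipo 2 y contiene las constantes $\pm1$, ningún estimador no decreciente en las respuestas mejora a los promedios locales en más de un factor constante.

**MSC (2020):** Primary 62G08; Secondary 62C20.

## 1 Introduction

Consider the regression model
$$Y_i=r(X_i)+\varepsilon_i,\qquad i=1,\dots,n,$$
where the covariates are independent with distribution $\mu$, called the design, and $r$ belongs to a known class $\mathcal F$. An estimator of $r$ *preserves order* if raising a response never lowers the estimate. The purpose of this paper is to find how accurate such an estimator can be.

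Many familiar methods preserve order when their tuning parameters do not depend on the responses. Among them are nearest neighbour and partitioning estimators, Nadaraya–Watson estimators with nonnegative kernels, and local medians. By [24], so does the minimizer of $\sum_i(Y_i-\theta_i)^2+\sum_{i,j}\psi_{ij}(\theta_i-\theta_j)$ for convex $\psi_{ij}$. This covers total variation denoising and Laplacian smoothing on graphs, as well as isotonic and Lipschitz least squares. Averages, maxima, minima and compositions of these methods preserve order too. One of the simplest members of the family is the fuzzy set estimator, which originates in the thinned processes of Falk and Liese [9]. Fajardo [8] studied it near an endpoint of the design, chose its thinning function by a variational problem, and compared it with a boundary kernel estimator. That work suggests two general questions. How much do boundary effects cost when the thinning function is chosen in the best way? Can any other order-preserving method do better?

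Earlier results concern particular weights or particular classes. Stone [21] characterized the universally consistent probability weights. Distribution-free rates of the usual local averages under Lipschitz conditions are given in [12]. Under a uniform design, kernel and nearest neighbour estimators are rate optimal only up to smoothness $3/2$ [2, 12], and recentring the weights reduces their design bias [16]. The saturation of positive linear operators goes back to Korovkin [14], and lower bounds for single trees in additive models are proved in [23]. Linear and nonlinear estimators are compared, without an order constraint, in [6], while [20] shows that total variation denoising can beat every linear smoother. To our knowledge, no description valid for general classes was available, either for local averages or for order-preserving estimators.

Such a description is given here. The class $\mathcal F$ maps the covariates into Euclidean spaces. Its boundary number $B(\delta)$ is the largest number of covariates that can all be boundary points in one such map, in the sense that each lies at distance at least $\delta$ from the convex hull of the others. Let $\delta_n$ be the scale at which $B(\delta)$ crosses $n\delta^2$. For a separable class bounded by one, with standard Gaussian errors, the main results are the following.

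1. Under the worst design, local averages and fuzzy set estimators have minimax risk between $\delta_n^2/2$ and $C\delta_n^2\log(e/\delta_n)$ (Theorem 1).
2. If the class is convex, symmetric, of type 2 and contains $\pm1$, then under each design order-preserving estimators and local averages have the same minimax risk up to a constant (Theorem 2).
3. If the class is only convex and contains $\pm1$, nonlinearity can at most square the risk, up to a logarithm (Theorem 3). The square cannot be replaced by a smaller power (Theorem 6).

For the classes in item 2, therefore, boundary effects account for the whole worst-design risk of order-preserving estimation, and fuzzy set estimators are optimal in this family, both up to a logarithm.

Several known ideas enter the proofs. The boundary number is related to convexified packing [1]. Treating the sample and the query point symmetrically is the device of [13], and passing from packings of points to good neighbours resembles the construction of spanning trees with low crossing number [4]. The use of priors to evaluate linear estimators follows [6]. Lemma 4 adapts the proof of the van Trees inequality [11], and Theorem 3 uses Maurey's sampling method [19].

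Section 2 treats fuzzy set estimators and Section 3 treats order-preserving estimators. Section 4 computes rates for particular models, and Section 5 discusses the limits of the results.

## 2 Fuzzy set estimators and the boundary number

### 2.1 Three families of estimators

The covariates take values in a measurable space $\mathcal X$. The errors are standard normal, independent of each other and of the covariates. The risk of an estimator $\hat r$ is $\mathbb E[(\hat r(X)-r(X))^2]$, where $X\sim\mu$ is independent of everything else. The Euclidean norm is $|\cdot|$, and $\Sigma_n$ is the set of probability vectors in $\mathbb R^n$.

**Definition 1.** All functions below are measurable and may depend on $\mathcal F$.

(a) An estimator, possibly using an independent randomization, is *order-preserving* if $\hat r(x)$ is nondecreasing in each $Y_i$ when all its other arguments are fixed.

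(b) A *local average* is an estimator $\sum_iw_iY_i$ with $w=w(x,X_1,\dots,X_n)\in\Sigma_n$.

(c) Let $\varphi_i=\varphi_i(x,X_1,\dots,X_n)\in[0,1]$ satisfy $\max_i\varphi_i=1$. Let $V_1,\dots,V_n$ be independent uniform variables on $[0,1]$, independent of the data. The *fuzzy set estimator* with thinning function $\varphi$ is
$$\hat r(x)=\frac1\tau\sum_{i=1}^nU_iY_i,\qquad U_i=\mathbb 1\{V_i\le\varphi_i\},\qquad \tau=\sum_{i=1}^nU_i .$$

Part (c) is the estimator of [8], except that the thinning function may depend on all the covariates and is normalized so that $\tau\ge1$.

Let $R_n^{\rm op}(\mu)$ and $R_n^{\rm av}(\mu)$ be the minimax risks over $r\in\mathcal F$ of families (a) and (b) under the design $\mu$. Put
$$R_n^{\rm op}=\sup_\mu R_n^{\rm op}(\mu),\qquad R_n^{\rm av}=\sup_\mu R_n^{\rm av}(\mu),\qquad R_n^{\rm fs}=\inf_{\varphi}\sup_\mu\sup_{r\in\mathcal F}\mathbb E[(\hat r(X)-r(X))^2].$$
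Thus the first two families may use knowledge of $\mu$, while the fuzzy set estimator may not. Averaging a fuzzy set estimator over $V_1,\dots,V_n$ gives a local average whose risk is no larger. Hence
$$R_n^{\rm op}\le R_n^{\rm av}\le R_n^{\rm fs}.\tag{1}$$

The following conditions will be used.

**C1** $\mathcal F$ is a nonempty class of measurable functions $\mathcal X\to[-1,1]$. It has a countable subclass whose restrictions to each finite set are dense in those of $\mathcal F$.

**C2** $\mathcal F$ is convex and contains the constants $1$ and $-1$.

**C3** $\mathcal F=-\mathcal F$, and the norm $\|f\|_{\mathcal F}=\inf\{s>0:f\in s\mathcal F\}$ has type 2 with constant $T\ge1$. That is, for every finite sequence $(f_l)$ in the span of $\mathcal F$ and independent standard normal $g_l$,
$$\mathbb E\Big\|\sum_lg_lf_l\Big\|_{\mathcal F}^2\le T^2\sum_l\|f_l\|_{\mathcal F}^2 .$$

For example, let $E$ be a separable normed space of measurable functions, of type 2, with $\|h\|_\infty\le\|h\|_E$. Then $\{c+h:|c|+\|h\|_E\le1\}$ satisfies C1–C3. This includes Hilbert spaces, with $T=\sqrt2$, and, after scaling, the Sobolev spaces $W^{k,p}([0,1]^d)$ with $2\le p<\infty$ and $kp>d$.

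The first lemma shows that thinning can imitate any local average, at a cost given by the largest weight.

**Lemma 1.** *Fix $x$, the covariates $x_1,\dots,x_n$ and $w\in\Sigma_n$, and let $|r|\le1$. The fuzzy set estimator with $\varphi_i=w_i/\max_jw_j$ satisfies*
$$\mathbb E[(\hat r(x)-r(x))^2]\le2\Big(r(x)-\sum_iw_ir(x_i)\Big)^2+34\max_iw_i .$$

*Proof.* Let $k=1/\max_iw_i$, so that $\mathbb E\tau=k$ and $\operatorname{Var}\tau\le k$. The contribution of the errors is
$$\mathbb E\frac1\tau\le2\,\mathbb E\frac1{\tau+1}=2\int_0^1\mathbb E z^\tau\,dz\le2\int_0^1e^{-k(1-z)}dz\le\frac2k .$$
The remaining contribution is $\mathbb EA^2$, where $A=\tau^{-1}\sum_iU_ia_i$ and $a_i=r(x_i)-r(x)$. We have $|a_i|\le2$, $|A|\le2$ and
$$A=\sum_iw_ia_i+\frac1k\sum_i(U_i-\varphi_i)a_i+A\Big(1-\frac\tau k\Big).$$
Each of the last two terms has $L^2$ norm at most $2/\sqrt k$. Therefore $\mathbb EA^2\le2(\sum_iw_ia_i)^2+32/k$. □

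### 2.2 The boundary number and the minimax risk

A *prior* $\nu$ assigns probabilities $\nu_1,\dots,\nu_L$ to finitely many functions $f_1,\dots,f_L\in\mathcal F$. It defines the map
$$\Phi_\nu(x)=\big(\sqrt{\nu_1}f_1(x),\dots,\sqrt{\nu_L}f_L(x)\big),\qquad |\Phi_\nu|\le1 .$$

**Definition 2.** Let $0<\delta\le1$. The points $x_1,\dots,x_m$ form a *$\delta$-boundary set* if there are a prior $\nu$ and unit vectors $u_1,\dots,u_m$ such that
$$\langle u_i,\Phi_\nu(x_i)-\Phi_\nu(x_j)\rangle\ge\delta\qquad\text{for all }j\ne i.\tag{2}$$
Equivalently, each $\Phi_\nu(x_i)$ is at distance at least $\delta$ from the convex hull of the others. The *boundary number* $B(\delta)\in[1,\infty]$ is the supremum of the sizes of such sets, and
$$\delta_n=\sup\{\delta\in(0,1]:B(\delta)\ge n\delta^2\}\ge n^{-1/2}.$$

The function $B$ is nonincreasing. It controls how many points of an arbitrary configuration fail to be close to a well spread average of the others.

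**Lemma 2.** *Fix a prior $\nu$ and points $x_0,\dots,x_n$. Let*
$$\rho_i=\min_w\Big\{\Big|\Phi_\nu(x_i)-\sum_{j\ne i}w_j\Phi_\nu(x_j)\Big|^2+\max_jw_j\Big\},$$
*where $w$ runs over the probability vectors indexed by $j\ne i$. For $n^{-1/2}\le\delta\le1$,*
$$\frac1{n+1}\sum_{i=0}^n\rho_i\le E_n(\delta):=5\delta^2+\frac{30}n\int_\delta^1\frac{B(s)}s\,ds .$$

*Proof.* Fix $s\in[\delta,1]$. Put $k=\lceil s^{-2}\rceil\le n$ and $I=\{i:\rho_i>5s^2\}$. Let $K_i$ be the set of averages $\sum_{j\ne i}w_j\Phi_\nu(x_j)$ with $\max_jw_j\le1/k$. This nonempty compact convex set is a zonoid region in the sense of [15].

If $i\in I$, the distance from $\Phi_\nu(x_i)$ to $K_i$ exceeds $s$. So there is a unit vector $u_i$ with $\langle u_i,\Phi_\nu(x_i)-z\rangle>s$ for all $z\in K_i$. Draw an arrow from $i\in I$ to $j\ne i$ when
$$\langle u_i,\Phi_\nu(x_i)-\Phi_\nu(x_j)\rangle\le s.$$
At most $k-1$ arrows leave $i$, because the mean of $k$ of their endpoints would be a point of $K_i$ violating the previous inequality.

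Every nonempty subset of $I$ therefore contains a vertex joined to at most $2k-2$ of its other members. Select such a vertex, delete it and its neighbours, and repeat. This produces at least $\#I/(2k-1)$ vertices with no arrows between them. The corresponding points form an $s$-boundary set, so
$$\#I\le(2k-1)B(s)\le3s^{-2}B(s).$$
Finally, $\rho_i\le5$ gives $\rho_i\le5\delta^2+\int_\delta^110s\,\mathbb 1\{\rho_i>5s^2\}\,ds$. Summing over $i$ completes the proof. □

The minimax theorem will be used in the following form [10]. If a real function is convex and lower semicontinuous in $w$ on a compact convex set, and affine in $\nu$ on a convex set, then $\min_w\sup_\nu=\sup_\nu\min_w$.

For $v\ge1$, let $R_n^{\rm av}(\mu;v)$ be the minimax risk of local averages when the errors have variance $v$. It is nondecreasing in $v$. For a bounded measurable $\Phi:\mathcal X\to\mathbb R^L$, define
$$Q_v(\Phi,\mu)=\mathbb E\min_{w\in\Sigma_n}\Big\{\Big|\Phi(X)-\sum_iw_i\Phi(X_i)\Big|^2+v|w|^2\Big\}.$$

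**Lemma 3.** *Assume C1.*

*(a) $R_n^{\rm av}(\mu;v)=\sup_\nu Q_v(\Phi_\nu,\mu)$.*

*(b) Let $\delta>0$ and $m\ge1$. Suppose that for $\mu$-almost every $x$ there are a unit vector $u$ and a set $S_x$ with $\mu(S_x)\le1/m$ such that*
$$\langle u,\Phi(x)-\Phi(y)\rangle\ge\delta\,\mathbb 1\{y\notin S_x\}\quad\text{for $\mu$-almost every }y.$$
*Then $Q_v(\Phi,\mu)\ge\frac12\min\{\delta^2,vm/n\}$.*

*Proof.* (a) The risk of a local average, integrated against $\nu$, equals
$$\mathbb E\Big[\Big|\Phi_\nu(X)-\sum_iw_i\Phi_\nu(X_i)\Big|^2+v|w|^2\Big].$$
It is affine in $\nu$. The weight functions form a weakly compact convex subset of $L^2(\mu^{n+1};\mathbb R^n)$. On this set the expression is convex and norm continuous, hence weakly lower semicontinuous, and the minimax theorem applies. For fixed $\nu$ the minimum can be taken inside the expectation, since the pointwise minimizer is unique and continuous in the values of $\Phi_\nu$.

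(b) Fix $X=x$. Let $Z$ be the number of covariates in $S_x$, and $a$ their total weight. If $Z\ge1$, the quantity being minimized is at least
$$(1-a)^2\delta^2+va^2/Z\ge(\delta^{-2}+Z/v)^{-1}.$$
The last bound also holds if $Z=0$. Since $\mathbb EZ\le n/m$, Jensen's inequality gives the result. □

By (2), Lemma 3 applies to the uniform distribution $\mu$ on a $\delta$-boundary set of size $m$, with $S_x=\{y:\Phi_\nu(y)=\Phi_\nu(x)\}$. For this design,
$$R_n^{\rm av}(\mu;v)\ge\tfrac12\min\{\delta^2,vm/n\}.\tag{3}$$

**Theorem 1.** *Under condition C1, with an absolute constant $C$,*
$$\tfrac12\delta_n^2\le R_n^{\rm av}\le R_n^{\rm fs}\le C\delta_n^2\log(e/\delta_n).$$
*If $B(\delta)\le K\delta^{-p}$ on $(0,1]$ for some $p>0$, then $R_n^{\rm fs}\le C(1+1/p)(K/n)^{2/(2+p)}$. In particular, $B(\delta)\asymp\delta^{-p}$ implies $R_n^{\rm av}\asymp R_n^{\rm fs}\asymp n^{-2/(2+p)}$.*

*Proof.* For $\delta<\delta_n$ there is a $\delta$-boundary set with at least $n\delta^2$ points. So (3) gives the lower bound.

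For the upper bound, the thinning function is obtained from a variational problem. Given $\mathbf x=(x_0,\dots,x_n)$ and a stochastic matrix $W=(W_{ij})_{0\le i,j\le n}$ with zero diagonal, put
$$\Psi(W,\mathbf x)=\sup_{f\in\mathcal F}\frac1{n+1}\sum_{i=0}^n\Big\{\Big(f(x_i)-\sum_jW_{ij}f(x_j)\Big)^2+\max_jW_{ij}\Big\}.\tag{4}$$
This function is convex and continuous in $W$, and it is measurable in $\mathbf x$ by C1. Replace the supremum over $f$ by a supremum over priors and apply the minimax theorem. For a fixed prior the rows can be minimized separately. Lemma 2 then gives
$$\min_W\Psi(W,\mathbf x)\le E_n(\delta)\qquad\text{for every }\mathbf x\text{ and every }\delta\in[n^{-1/2},1].$$

Fix $\delta$. Let $W(\mathbf x)$ be the first member of a fixed dense sequence of such matrices with $\Psi\le2E_n(\delta)$. This choice is measurable. Now apply the rule to each reordering of $\mathbf x$, restore the original labels, and average the $(n+1)!$ matrices obtained. The resulting matrix $\overline W(\mathbf x)$ is equivariant under relabelling. By convexity it still satisfies $\Psi\le2E_n(\delta)$.

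To estimate $r(x)$, take $\mathbf x=(x,X_1,\dots,X_n)$ and apply Lemma 1 to row $0$ of $\overline W(\mathbf x)$. This estimator does not involve $\mu$. Since $(X,X_1,\dots,X_n)$ is exchangeable, the $n+1$ terms of (4), evaluated at $f=r$, have the same expectation. Hence
$$R_n^{\rm fs}\le68\,E_n(\delta).$$

If $\delta_n=1$, take $\delta=1$. Otherwise, for $s\ge\delta>\delta_n$ we have $B(s)\le B(\delta)<n\delta^2$, so $E_n(\delta)\le5\delta^2+30\delta^2\log(1/\delta)$. Let $\delta$ decrease to $\delta_n$. In the polynomial case, take $\delta=\min\{1,(K/n)^{1/(2+p)}\}$. □

The upper bounds use only that the errors have conditional mean zero and conditional variance at most one.

The boundary number can be compared with a simpler quantity. Let $D(\delta)$ be the supremum, over all priors, of the sizes of sets whose images under $\Phi_\nu$ have mutual distances at least $\delta$. Then
$$B(\delta)\le D(\delta)\le3\delta^{-2}B(\delta^2/4).\tag{5}$$
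The first inequality is immediate. For the second, divide the images $z_i$ into at most $3\delta^{-2}$ groups, in each of which $|z_i|^2$ varies by at most $\delta^2/2$. Within a group,
$$2\langle z_i,z_i-z_j\rangle=|z_i-z_j|^2+|z_i|^2-|z_j|^2\ge\delta^2/2\qquad(j\ne i).$$
Since $|z_i|\le1$, each group gives a $\delta^2/4$-boundary set.

**Corollary 1.** *Assume C1. If some sequence of estimators, of any kind, has risk tending to zero uniformly over $\mu$ and $r\in\mathcal F$, then $R_n^{\rm fs}\to0$.*

*Proof.* If $D$ is finite on $(0,1]$, then $\delta_n\to0$ and Theorem 1 applies. Suppose instead that $D(\delta)=\infty$ for some $\delta$.

By [18, Theorem 1], a class bounded by one whose fat-shattering dimension is finite at every scale has $L^2$ packing numbers bounded uniformly over probability measures. Apply this to the maps $f\mapsto f(x)$, $x\in\mathcal X$. It gives $\eta>0$ and arbitrarily long lists of functions $f_l\in\mathcal F$ and levels $c_l\in[-1,1]$ such that every pattern of signs of $(f_l(x)-c_l)_l$ occurs, with margin $\eta$, at some $x$.

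For any $m$, keep $2^m$ functions whose levels are within $\eta/2$ of one number $c$, and index them by $\sigma\in\{-1,1\}^m$. Let $x_i$ realize the pattern $\sigma\mapsto\sigma_i$. Then $\sigma_i(f_\sigma(x_i)-c)\ge\eta/2$ for all $i$ and $\sigma$.

Take $\mu$ uniform on $x_1,\dots,x_m$ and $r=f_\sigma$ with $\sigma$ uniform. The mutual information between $\sigma$ and the data is at most $n/2$. The $\sigma_i$ are independent, so their average mutual information with the data is at most $n/(2m)$. By Pinsker's inequality, the best average probability of guessing $\sigma_i$ tends to $1/2$ as $m\to\infty$. Every estimator therefore has worst-case risk at least $\eta^2/8$, for every $n$. This contradicts the hypothesis. □

## 3 Order-preserving estimators

The next lemma extracts a local average from a nonlinear estimator. Its weights are the mean derivatives of the estimator with respect to the responses.

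Call a locally Lipschitz probability density $q$ on $\mathbb R^L$ *regular* if
$$\int_{\{q>0\}}\frac{\langle u,\nabla q\rangle^2}{q}\le40\qquad\text{for every unit vector }u.$$
Products of regular densities are regular, because scores have mean zero. The density $q_0(a)=2\sin^2(\pi a)\mathbb 1_{[0,1]}(a)$ is regular, since its Fisher information is $4\pi^2$.

**Lemma 4.** *Assume C1 and C2. Let $\Phi:\mathcal X\to\mathbb R^L$ be measurable with $|\Phi|\le1$, and let $v\ge1$. Suppose that there is a regular density $q$ such that $v^{-1/2}\langle a,\Phi\rangle\in\mathcal F$ whenever $q(a)>0$. Then, for every design,*
$$Q_v(\Phi,\mu)\le640\,v\,R_n^{\rm op}(\mu).$$

*Proof.* Let $\hat r$ preserve order. Truncation to $[-1,1]$ keeps this property and does not increase the risk, so assume $|\hat r|\le1$. Give $\alpha=(a_0,a)$ the regular density $\bar q=q_0\otimes q$, and put
$$r_\alpha=\tfrac12\big(a_0+v^{-1/2}\langle a,\Phi\rangle\big).$$
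By C2, $r_\alpha\in\mathcal F$ whenever $\bar q(\alpha)>0$.

Fix $x,x_1,\dots,x_n$. Let $G(\theta)$ be the expectation of $\hat r(x)$ when $Y=\theta+\varepsilon$. The function $G$ is smooth and nondecreasing in each coordinate, and $\nabla G(\theta)=\mathbb E_\theta[\varepsilon\,\hat r(x)]$. Bessel's inequality gives $|\nabla G(\theta)|^2\le\operatorname{Var}_\theta\hat r(x)$.

Write $\theta_\alpha=(r_\alpha(x_i))_i$ and $b(\alpha)=G(\theta_\alpha)-r_\alpha(x)$. The mean squared error at $x$, averaged over $\alpha$, is $e_1+e_2$, where
$$e_1=\int b^2\bar q,\qquad e_2=\int\operatorname{Var}_{\theta_\alpha}\hat r(x)\,\bar q(\alpha)\,d\alpha .$$
Define
$$w=\int\nabla G(\theta_\alpha)\bar q(\alpha)\,d\alpha,\qquad s=\sum_iw_i,\qquad \Delta=\sum_iw_i\Phi(x_i)-\Phi(x).$$
Then $w_i\ge0$ and $|w|^2\le e_2$. The chain rule and integration by parts give
$$\tfrac12\big(s-1,\;v^{-1/2}\Delta\big)=\int\bar q\,\nabla b=-\int b\,\nabla\bar q .$$
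The integration by parts is valid because $b\bar q$ and its gradient are integrable: $\nabla b$ is bounded, $b$ is bounded on $\{\bar q>0\}$, and $\nabla\bar q$ is integrable and vanishes almost everywhere outside that set. Take scalar products with unit vectors and use the Cauchy–Schwarz inequality and regularity. This yields
$$(s-1)^2+v^{-1}|\Delta|^2\le160\,e_1 .$$

There is $w'\in\Sigma_n$ with $\sum_i|w_i'-w_i|=|s-1|$: divide $w$ by $s$ if $s\ge1$, and add $1-s$ to one coordinate otherwise. Since $|\Phi|\le1$ and $v\ge1$,
$$\Big|\Phi(x)-\sum_iw'_i\Phi(x_i)\Big|^2+v|w'|^2\le2|\Delta|^2+4v(s-1)^2+2v|w|^2\le640\,v\,(e_1+e_2).$$
The minimum over $\Sigma_n$ satisfies the same bound. The integral of $e_1+e_2$ over $x,x_1,\dots,x_n$ is at most the maximal risk of $\hat r$ over $\mathcal F$, and the lemma follows. □

**Theorem 2.** *Under conditions C1–C3, for every $n$ and every design $\mu$,*
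$$R_n^{\rm op}(\mu)\le R_n^{\rm av}(\mu)\le2560\,T^2R_n^{\rm op}(\mu).$$

*Proof.* Fix a prior $\nu$ and let $N(a)=\|\langle a,\Phi_\nu\rangle\|_{\mathcal F}/(2T)$. This is a seminorm on $\mathbb R^L$. It is $\frac12$-Lipschitz, because
$$\|\langle a,\Phi_\nu\rangle\|_{\mathcal F}\le\sum_l|a_l|\sqrt{\nu_l}\le|a|.\tag{6}$$
Let $\phi$ be the standard normal density on $\mathbb R^L$. By C3, $\int N^2\phi\le1/4$. Define
$$q=Z^{-1}(1-N)_+^2\,\phi,\qquad Z=\int(1-N)_+^2\phi\ge\Big(1-\int N\phi\Big)^2\ge\frac14 .$$
For a unit vector $u$,
$$\int_{\{q>0\}}\frac{\langle u,\nabla q\rangle^2}q=\frac1Z\int_{\{N<1\}}\big(2\langle u,\nabla N\rangle+(1-N)\langle u,a\rangle\big)^2\phi\le4\int(1+|\langle u,a\rangle|)^2\phi\le16 .$$
So $q$ is regular. Moreover, $q(a)>0$ implies $\langle a,\Phi_\nu\rangle/(2T)\in\mathcal F$. Lemma 4 with $v=4T^2$ gives
$$Q_1(\Phi_\nu,\mu)\le Q_v(\Phi_\nu,\mu)\le2560\,T^2R_n^{\rm op}(\mu).$$
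Take the supremum over $\nu$ and use Lemma 3(a). □

**Corollary 2.** *Under conditions C1–C3,*
$$\frac{\delta_n^2}{5120\,T^2}\le R_n^{\rm op}\le R_n^{\rm av}\le R_n^{\rm fs}\le C\delta_n^2\log(e/\delta_n).$$
*If $B(\delta)\asymp\delta^{-p}$ with $p>0$, all three risks are of order $n^{-2/(2+p)}$.*

*Proof.* Combine (1) with Theorems 1 and 2. □

Without C3, nonlinear estimators can do better. The next theorem limits their advantage.

**Theorem 3.** *Under conditions C1 and C2, for every design $\mu$ and all integers $n\ge2$ and $t\ge1$,*
$$R_n^{\rm av}(\mu;t)\le1280\,t\,R_n^{\rm op}(\mu)+\frac{64\log n}t .\tag{7}$$
*Consequently, with an absolute constant $C$,*
$$R_n^{\rm av}(\mu)\le C\sqrt{R_n^{\rm op}(\mu)\log n}.\tag{8}$$

*Proof.* Fix a prior $\nu$ and draw $F_1,\dots,F_t$ independently from it. Let $\hat\nu$ be their empirical distribution and $\widehat\Phi=t^{-1/2}(F_1,\dots,F_t)$. By C2, $t^{-1}\sum_la_lF_l\in\mathcal F$ for all $a\in[0,1]^t$. Lemma 4, with $q=q_0^{\otimes t}$ and $v=t$, shows that for every realization
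$$Q_t(\widehat\Phi,\mu)\le640\,t\,R_n^{\rm op}(\mu).\tag{9}$$

It remains to compare $\hat\nu$ with $\nu$. Fix $x,x_1,\dots,x_n$, and regard $d_i(f)=f(x)-f(x_i)$ and $d_w=\sum_iw_id_i$ as functions on $\mathcal F$. Let
$$\rho=\min_{w\in\Sigma_n}\{\nu(d_w^2)+t|w|^2\},$$
with minimizer $w^*$, and define $\hat\rho$ in the same way from $\hat\nu$. Put $g=d_{w^*}$. The convex function
$$w\mapsto2\nu(gd_w)-\nu(g^2)+t|w|^2$$
has the same value and gradient at $w^*$ as the function defining $\rho$. It is therefore at least $\rho$ on $\Sigma_n$. Since $d_w^2\ge2gd_w-g^2$, we obtain
$$\hat\rho\ge\rho-2\max_{i\le n}(\nu-\hat\nu)(gd_i)-(\hat\nu-\nu)(g^2).\tag{10}$$

The last term has mean zero. The centred variable $\xi_i=\nu(gd_i)-(gd_i)(F_1)$ satisfies $|\xi_i|\le8$ and $\mathbb E\xi_i^2\le4\nu(g^2)\le4\rho$. Take $\lambda=1/16$. From $e^y\le1+y+y^2$ for $y\le1$, it follows that $\mathbb Ee^{\lambda\xi_i}\le e^{4\lambda^2\rho}$. Jensen's inequality then gives
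$$\mathbb E\max_{i\le n}(\nu-\hat\nu)(gd_i)\le\frac1{\lambda t}\log\big(ne^{4t\lambda^2\rho}\big)=\frac{16\log n}t+\frac\rho4 .$$
By (10), $\rho\le2\,\mathbb E\hat\rho+64(\log n)/t$. Integrate over $x,x_1,\dots,x_n$, use (9), and take the supremum over $\nu$. Lemma 3(a) yields (7).

For (8), note that $R_n^{\rm op}(\mu)\le1$, and that it is positive by (7). Take $t=\lceil(\log n/R_n^{\rm op}(\mu))^{1/2}\rceil$. □

**Corollary 3.** *Assume C1 and C2.*

*(a) If $B(\delta)\ge c\delta^{-p}$ on $(0,1]$, with $c,p>0$, then for some $c'>0$ and all large $n$,*
$$R_n^{\rm op}\ge c'\,n^{-4/(4+p)}(\log n)^{-p/(4+p)}.$$

*(b) The following are equivalent: $R_n^{\rm op}=O(n^{-a})$ for some $a>0$; $R_n^{\rm fs}=O(n^{-a})$ for some $a>0$; $D(\delta)=O(\delta^{-p})$ for some $p>0$.*

*Proof.* (a) Take $\delta=(c\log n/n)^{1/(4+p)}$ and $t=\lceil256\,\delta^{-2}\log n\rceil$. There is a $\delta$-boundary set of size $m$ with $tm/n\ge\delta^2$. By (3) and (7), $\delta^2/2\le1280\,tR_n^{\rm op}+\delta^2/4$, which gives the bound.

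(b) By (1), (8) and Theorem 1, each of the first two statements is equivalent to $\delta_n=O(n^{-a})$ for some $a>0$. This holds if $B$ is polynomially bounded. The converse is also true, since $B(\delta)<n$ for $\delta>\delta_n$. Now use (5). □

## 4 Rates for particular regression models

In this section constants may depend on the dimension and the smoothness, unless they are called absolute. The following observation will be used twice. If $\mathcal F$ is convex and symmetric, then by (2) and (6) every $\delta$-boundary set has functions $f_i=\langle u_i,\Phi_\nu\rangle\in\mathcal F$ with
$$f_i(x_i)-f_i(x_j)\ge\delta\qquad(j\ne i).\tag{11}$$
The packing arguments applied to (11) follow those of Dudley [7] and Bronshtein and Ivanov [3] for convex bodies.

### 4.1 Linear models

**Theorem 4.** *Let $\mathcal X$ be the unit ball of $\mathbb R^d$ and $\mathcal F=\{a_0+\langle a,x\rangle:|a_0|+|a|\le1\}$.*

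*(a) If $d\ge2$, the three risks in (1) are of order $n^{-4/(d+3)}$.*

*(b) If $d\ge2$ and $\mu$ is uniform on the sphere, then $R_n^{\rm op}(\mu)\ge c/d$ for all $n\le2^d$, with an absolute constant $c>0$.*

*(c) If $d=1$, then $\delta_n^2\asymp1/n$, while the three risks are of order $(\log n)/n$.*

*Proof.* Conditions C1–C3 hold with $T=\sqrt2$. Consider a $\delta$-boundary set with at least two points, and let $a_i\ne0$ be the slope of $f_i$ in (11). Choose $t_i\ge1$ so that $y_i=x_i+t_ia_i$ has norm $2$. Then
$$|y_i-y_j|^2\ge4\langle x_i-x_j,t_ia_i-t_ja_j\rangle\ge8\delta .$$
Packing on the sphere of radius $2$ gives $B(\delta)\le C\delta^{-(d-1)/2}$, and $B\le2$ when $d=1$. All the upper bounds follow from Theorem 1.

Let $d\ge2$, let $\mu$ be uniform on the unit sphere, and let $\nu$ be uniform on the coordinate functions. Then $\Phi_\nu(x)=x/\sqrt d$, and on the sphere
$$\langle x,\Phi_\nu(x)-\Phi_\nu(y)\rangle=\frac{|x-y|^2}{2\sqrt d}.$$
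For $h\le1$ the cap $S_x=\{y:|y-x|<h\}$ has measure at most $h^{d-1}$, because its convex hull lies in a ball of radius $h$. Lemma 3 and Theorem 2 give
$$R_n^{\rm op}(\mu)\ge c\min\{h^4/d,\;h^{1-d}/n\}$$
with $c$ absolute. Take $h=n^{-1/(d+3)}$ for (a) and $h=1/2$ for (b).

For (c), take $\mu$ uniform on $[0,1]$ and $\Phi_\nu(x)=x$. Let $Z$ count the covariates in $[0,4x]$. For each $w\in\Sigma_n$, either $|\sum_iw_iX_i-x|\ge x$, or these covariates carry weight at least $1/2$. The minimum in the definition of $Q_1$ is thus at least $(x^{-2}+4Z)^{-1}$. By Jensen's inequality,
$$R_n^{\rm av}(\mu)\ge\int_0^1\frac{x^2\,dx}{1+16nx^3}=\frac{\log(1+16n)}{48n}.$$
Theorem 2 transfers this bound to $R_n^{\rm op}$. □

Part (c) shows that the logarithm in Theorem 1 cannot be removed. In part (b), the sample mean already has risk at most $1/d+2/n$, and the signed estimator $n^{-1}\sum_i(1+d\langle X_i,x\rangle)Y_i$ has risk at most $2(d+1)/n$. To reach a risk below $c/d$, order-preserving estimators therefore need more than $2^d$ observations, whereas $O(d^2)$ suffice without the constraint.

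### 4.2 Additive models

Let $\beta>0$ and $k=\lceil\beta\rceil-1$. Denote by $\mathcal H_\beta$ the functions on $[0,1]^d$ whose partial derivatives of orders $0,\dots,k$ are bounded by one, those of order $k$ being $(\beta-k)$-Hölder with constant one. Let $\mathcal A_\beta$ consist of its members of the form $\sum_lf_l(x_l)$. Under the uniform design, unrestricted estimators attain the one-dimensional rate $n^{-2\beta/(2\beta+1)}$ in additive models [22]. Order-preserving estimators gain nothing in rate from additivity.

**Theorem 5.** *Let $\mathcal A_\beta\subset\mathcal F\subset\mathcal H_\beta$ and $\gamma=\min\{\beta,2\}$. The three risks in (1) are of order $n^{-2\gamma/(2\gamma+d)}$. The lower bound for order-preserving estimators holds under the uniform design.*

*Proof.* For the upper bound take $\mathcal F=\mathcal H_\beta$. There is $C_0\ge1$ such that the functions in (11) satisfy
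$$|f_i(y)-f_i(x_i)-\langle g_i,y-x_i\rangle|\le C_0|y-x_i|^\gamma,\qquad|g_i|\le C_0,$$
where $g_i=\nabla f_i(x_i)$ if $\beta>1$ and $g_i=0$ otherwise. Define $h$ by $\delta=2C_0h^\gamma$. Add (11) for $(i,j)$ and $(j,i)$, and use $z^\gamma\le h^\gamma+h^{\gamma-2}z^2$ for $z\ge0$. This gives
$$h^2\le|x_i-x_j|^2+\frac{h^{2-\gamma}}{2C_0}\langle g_i-g_j,x_i-x_j\rangle\le|y_i-y_j|^2,\qquad y_i=x_i+\frac{h^{2-\gamma}}{4C_0}g_i .$$
The points $y_i$ lie in a fixed bounded set. Hence $B(\delta)\le C\delta^{-d/\gamma}$, and Theorem 1 applies.

For the lower bound take $\mathcal F=\mathcal A_\beta$ and $\mu$ uniform. Given an integer $J\ge0$, let $\Phi$ have the components
$$c_j\cos(2\pi2^jx_l),\quad c_j\sin(2\pi2^jx_l),\qquad c_j=c\,2^{-\beta(J+j)/2},\quad0\le j\le J,\quad1\le l\le d .$$
Their Hölder norms are at most $Cc\,2^{-\beta(J-j)/2}$. So for a small $c$ independent of $J$, we have $|\Phi|\le1$ and $\langle a,\Phi\rangle\in\mathcal A_\beta$ whenever the coordinates of $a$ lie in $[0,1]$. Lemma 4, with a product of copies of $q_0$, gives $Q_1(\Phi,\mu)\le640R_n^{\rm op}(\mu)$.

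Let $u$ be obtained from $\Phi(x)$ by replacing each $c_j$ with $1/(c_jH)$, where $H=(d\sum_jc_j^{-2})^{1/2}\le C2^{J\beta}$. Then $|u|=1$ and
$$\langle u,\Phi(x)-\Phi(y)\rangle=\frac1H\sum_{j,l}\big(1-\cos(2\pi2^j(x_l-y_l))\big)\ge0 .\tag{12}$$
Suppose that some $x_l-y_l$ is at distance $z\ge2^{-J-2}$ from the integers. Then $2^jz\in[1/4,1/2]$ for some $0\le j\le J$, and (12) is at least $1/H$. The other points $y$ have measure at most $2^{-Jd}$. By Lemma 3(b),
$$R_n^{\rm op}(\mu)\ge c'\min\{2^{-2J\beta},2^{Jd}/n\}.$$
Taking $2^J\asymp n^{1/(2\beta+d)}$ settles the case $\beta\le2$.

If $\beta>2$, take $J=0$. Now (12) is at least $8h^2/H$ outside a set of measure $(2h)^d$, for $h\le1/2$. Apply Lemma 3(b) with $h=\frac12n^{-1/(4+d)}$. □

### 4.3 Threshold models and the sharpness of Theorem 3

Put $\operatorname{sign}0=1$. Let $\mathcal N_d$ be the convex hull of the threshold functions $\operatorname{sign}(\langle a,x\rangle-b)$ on $\mathbb R^d$, including the constants $\pm1$. Let $\mathcal M_d\subset\mathcal N_d$ be the convex hull of $\pm1$ and the functions $\operatorname{sign}(x_l-b)$. Both classes satisfy C1 and C2.

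**Theorem 6.** *(a) For both $\mathcal M_d$ and $\mathcal N_d$, $B(\delta)\asymp\delta^{-2d}$ and $R_n^{\rm av}\asymp R_n^{\rm fs}\asymp n^{-1/(d+1)}$. There are product designs $\mu_n$ with $R_n^{\rm av}(\mu_n)\ge cn^{-1/(d+1)}$.*

*(b) For $\mathcal M_d$, every product design $\mu$ and every $n\ge2$,*
$$R_n^{\rm op}(\mu)\le Cn^{-2/(d+2)}\log^2n .$$

*Proof.* (a) Give equal prior probabilities to the functions $\operatorname{sign}(x_l-j-\frac12)$, with $1\le l\le d$ and $0\le j\le M$. For a point $x$ of the grid $\{1,\dots,M\}^d$, let $u$ have the entry $(2d)^{-1/2}$ at each $(l,x_l-1)$, the entry $-(2d)^{-1/2}$ at each $(l,x_l)$, and zeros elsewhere. On the grid,
$$\langle u,\Phi_\nu(y)\rangle=\frac{\sqrt2}{d\sqrt{M+1}}\,\#\{l:y_l=x_l\}.$$
The grid is thus a $\delta$-boundary set with $\delta\asymp M^{-1/2}$, and $B(\delta)\ge c\delta^{-2d}$. With $M=\lceil n^{1/(d+1)}\rceil$, inequality (3) gives the claim about $\mu_n$.

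Conversely, expand each function in the support of a prior as a convex combination of threshold functions. This defines a prior $\nu'$ on threshold functions, and Jensen's inequality gives
$$|\Phi_\nu(x)-\Phi_\nu(y)|^2\le4\,\nu'\{f:f(x)\ne f(y)\}.$$
Haussler's packing lemma [17, Lemma 5.14] states that a family of subsets of a finite probability space, with at most $C_1k^d$ traces on any $k$ points and with mutual symmetric differences of measure at least $\eta$, has at most $C\eta^{-d}$ members. Apply it to the sets $\{f:f(x)=1\}$. Any $k$ threshold functions have $O(k^d)$ sign patterns, so $B(\delta)\le D(\delta)\le C\delta^{-2d}$. (For $d=1$ this is immediate, since a threshold separates at most one pair of consecutive points.) Theorem 1 gives the rates.

(b) We use a one-sided variant of the block estimators of isotonic regression [5]. Put $\lambda^2=2(d+1)\log n$. The boxes $\prod_l[z_l,x_l]$ with upper corner $x$ cut out at most $n^d$ nonempty subsets $S$ of the sample. Let $\hat r(x)$ be
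$$\max_S\Big\{\frac1{\#S}\sum_{i\in S}Y_i-\frac\lambda{\sqrt{\#S}}\Big\},$$
truncated to $[-1,1]$, and let it be $-1$ if there is no such $S$. This estimator preserves order.

Write $r=\sum_lf_l(x_l)$, with $f_l$ nondecreasing and $|f_l|\le1$. For $0<s\le1$ let
$$I_l=\{y\le x_l:f_l(y)\ge f_l(x_l)-s\},\qquad p_l=\mu_l(I_l),$$
where $\mu_l$ is the $l$-th marginal of $\mu$. Let $Z$ count the covariates in $\prod_lI_l$. With probability at least $1-2/n$, the mean error over every $S$ is at most $\lambda/\sqrt{\#S}$ in absolute value. On this event,
$$0\le r(x)-\hat r(x)\le ds+2\lambda/\sqrt Z .\tag{13}$$

Now let $x=X$ be random. Divide $[-1,1]$ into at most $3/s$ intervals of length at most $s$, and let $A$ be the inverse image of one of them under $f_l$. For $x_l\in A$ we have $p_l\ge\mu_l(A\cap(-\infty,x_l])$. The points of $A$ at which the right side is at most $z$ have measure at most $z$. Hence $\mathbb P(p_l\le z)\le3z/s$, and
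$$\mathbb E\min\{n,1/p_l\}\le1+3s^{-1}\log n .$$
Given $X$, the variable $Z$ is binomial with parameters $n$ and $\prod_lp_l$. Therefore
$$\mathbb E\Big[\frac1{Z+1}\,\Big|\,X\Big]\le\min\Big\{1,\frac1{n\prod_lp_l}\Big\}\le\frac1n\prod_l\min\{n,1/p_l\}.$$
The $p_l$ are independent because $\mu$ is a product. With $k=\lceil4\lambda^2/s^2\rceil$, we have $\mathbb P(Z<k)\le k\,\mathbb E(Z+1)^{-1}$. So (13) gives
$$\mathbb P\big(|\hat r(X)-r(X)|>(d+1)s\big)\le\frac{C(\log n)^{d+1}}{n\,s^{d+2}} .$$
The error is at most $2$. Integrating the tail bound gives a risk of at most $C((\log n)^{d+1}/n)^{2/(d+2)}$. □

The ratio of the exponents $1/(d+1)$ and $2/(d+2)$ tends to $1/2$. Thus the square root in (8) cannot be replaced by a larger power, even if further logarithmic factors are allowed. For $d=1$ every design is a product, and $\mathcal M_1$ attains the exponent of Corollary 3(a) with $p=2$. In particular, Theorem 2 is false without C3.

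## 5 Final remarks

Under C1, the boundary number determines the worst-design risk of local averaging up to a logarithm, and the mean of a thinned sample attains that risk. Under C1–C3 and Gaussian errors, the same holds against all order-preserving competitors. In the linear models of dimension at least two and the additive models of Section 4, a better rate requires an estimator that sometimes decreases when a response increases.

The results have three limits. First, the thinning function depends on $\mathcal F$ and is obtained from the convex problem (4) at each query point; no claim is made about adaptation or computing time. Second, Theorems 2 and 3 hold for each design, but the optimality of fuzzy set estimators is proved for the worst design. Third, for convex classes that fail C3 the order-preserving rate is only bracketed. If $B(\delta)\asymp\delta^{-p}$, it lies between $n^{-4/(4+p)}$, up to a logarithm, and $n^{-2/(2+p)}$. Both ends occur for $p=2$, so the growth of the boundary number alone cannot determine this rate. Finding a quantity that does remains open.
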